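# Tight Regret Lower Bound for Linear Ensemble Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear ensemble sampling has a frequentist regret bound of $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ in dimension $d$ with horizon $T$. This is a factor $\sqrt d$ above the minimax rate, and Lee and Oh (2024) conjectured that the factor cannot be removed. We prove the conjecture for the Gaussian algorithm they analyze. For every perturbation scale, every regularization parameter $\lambda\ge1$ and every ensemble size, there is an instance with a fixed, finite arm set on which the expected regret is $\tilde\Omega(d^{3/2}\sqrt T)$. The same bound holds for linear perturbed-history exploration (LinPHE) and linear Thompson sampling (LinTS) under i.i.d. noise, even if the learner may choose among $T$ draws in every round. The main step shows that perturbations exceeding the noise by a factor $\sqrt d/\mathrm{polylog}(T)$ can still produce linear regret.

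## 1 Introduction

Ensemble sampling [14] explores by fitting several models to perturbed rewards and acting greedily with respect to one of them. For linear bandits its regret is $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ [13, 10], as is that of LinTS [4, 3] and LinPHE [11, 13]. Optimistic algorithms attain the minimax rate $\tilde\Theta(d\sqrt T)$ [6, 1]. The gap arises because the analyses of the randomized methods take the perturbations about $\sqrt d$ times larger than the noise.

Lee and Oh [13] conjectured that their bound is the best possible for ensemble sampling. Their evidence was that LinTS *without* inflation can have linear regret [7]. That result leaves room for an intermediate inflation, such as $d^{1/4}$, to give a better rate. It also says nothing about finite ensembles, whose perturbations persist and influence the data on which they are later trained.

We rule out both possibilities. Our contributions are as follows.

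- We prove an $\tilde\Omega(d^{3/2}\sqrt T)$ lower bound for linear ensemble sampling at every perturbation scale, regularization $\lambda\ge 1$ and ensemble size (Theorem 1). The arm set is finite and does not change over time.
- We locate the critical perturbation scale up to logarithms. Scale $\beta$ always costs $\Omega(\min\{T,\beta d\sqrt T\})$ (Theorem 2), and any scale below $\sqrt d/\mathrm{polylog}(T)$ can cause linear regret (Theorem 3).
- We control every model of a persistent ensemble at once, by coupling the algorithm to a process whose law is invariant under rotations of the ensemble (Lemma 4).
- We obtain an $\Omega(d^{3/2}\sqrt T/\log T)$ lower bound for LinPHE and LinTS with i.i.d. noise (Corollary 1).

### 1.1 Related Work

Qin et al. [17] bounded the Bayesian regret of ensemble sampling with an ensemble size linear in $T$. Janz et al. [9] proved a frequentist bound of $\tilde{\mathcal O}(d^{5/2}\sqrt T)$ with $\Theta(d\log T)$ models. Lee and Oh [13] reached $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ with $\Omega(K\log T)$ models for $K$ arms. Janz, Akhavan and Szepesvári [10] reached the same rate with $\Theta(d\log T)$ models. They also showed that $d/2$ models can give linear regret, and we use their argument for that range. Hwang and Oh [8] reduced the ensemble size further by refreshing the perturbations.

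The closest negative result is that of Hamidi and Bayati [7] for uninflated LinTS. The idea that adaptive sampling creates small biases which add up over coordinates appears there and in Lattimore [12]. We need a bias that survives perturbations much larger than the noise, and that the algorithm creates by itself on a fixed arm set.

The extra $\sqrt d$ can be avoided on smooth, strongly convex arm sets [2]. It can also be avoided on general fixed convex arm sets by staged or restarted Gaussian sampling [19]. Our result shows that some such restriction or modification is necessary.

## 2 Preliminaries

### 2.1 Notations

We write $\ell=\log T$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The letters $C,c$ denote positive universal constants that may change between lines.

"With high probability" means with failure probability at most a sufficiently large negative power of $T$. Each proof intersects polynomially many such events, so its total failure probability is at most $1/T$. Martingale bounds used up to a stopping time are applied to the stopped sequence.

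### 2.2 Problem Setting

In round $t$ the learner picks $X_t$ from an arm set $\mathcal X\subset\mathbb R^d$ and observes $Y_t=X_t^\top\theta^*+\eta_t$. Its regret is
$$R(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}x^\top\theta^*-X_t^\top\theta^*\Big).$$

## 3 Ensemble Sampling for Linear Bandits

**Algorithm 1** (linear ensemble sampling [13]). The inputs are $\lambda\ge1$, a scale $\beta>0$ and an ensemble size $m$. Draw independent $W^j\sim\mathcal N(0,\lambda\beta^2I)$ and $Z_t^j\sim\mathcal N(0,\beta^2)$, and maintain
$$V_t=\lambda I+\sum_{i\le t}X_iX_i^\top,\qquad \theta_t^j=V_t^{-1}\Big(W^j+\sum_{i\le t}X_i(Y_i+Z_i^j)\Big),\quad j\in[m].$$
In round $t$, select a model $j_t$ and play $X_t\in\arg\max_{x\in\mathcal X}x^\top\theta_{t-1}^{j_t}$.

We consider two ways of selecting the model.

- **Uniform selection.** The indices $j_t$ are i.i.d. uniform on $[m]$. This is the standard algorithm.
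- **Fresh selection.** The models form $T$ disjoint groups of size at most $T$, and $j_t$ is taken from group $t$. The rule may depend on the history, on $\theta^*$, and on the models in groups $1,\dots,t$.

Under fresh selection, the models in group $t$ are conditionally i.i.d. $\mathcal N(\hat\theta_{t-1},\beta^2V_{t-1}^{-1})$, where $\hat\theta_{t-1}$ is the ridge estimator. Groups of size one give LinPHE, as observed in [13], and equivalently Gaussian LinTS.

## 4 Regret Lower Bound of Linear Ensemble Sampling

**Assumption 1 (Instances).** The arm set is a finite subset of the unit ball, and $\|\theta^*\|\le1$. The $\eta_t$ are independent centered Gaussians with deterministic variances at most $1$.

**Assumption 2 (Horizon).** We have $d\ge2$ and $d^{C_0}\le T\le\exp(d^{1/C_0})$, where $C_0$ is a sufficiently large universal constant.

Assumption 1 is a special case of the assumptions in [13]. Beyond the upper limit in Assumption 2, $d$ is polylogarithmic in $T$, so $\tilde{\mathcal O}$ notation no longer distinguishes powers of $d$. We choose $C_0$ after all other constants, and $o(1)$ refers to $C_0\to\infty$. Thus $\ell$ is large, and every fixed power of $\ell$ is small compared with every fixed positive power of $d$.

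**Theorem 1 (Lower bound for linear ensemble sampling).** *Under Assumption 2, for every $\lambda\ge1$, $\beta>0$ and $m\in\mathbb N$, there is an instance satisfying Assumption 1 on which Algorithm 1 with uniform selection has*
$$\mathbb E R(T)\ge c\,\frac{d^{3/2}\sqrt T}{\log^7T}.$$

**Discussion of Theorem 1.** Together with the known upper bounds, the theorem shows that optimally tuned linear ensemble sampling has worst-case regret $\tilde\Theta(d^{3/2}\sqrt T)$. For $m>d/2$, the instance has $\exp(\mathcal O(d\log d))$ arms and depends on $m$ only through whether $m\le T^3$. The bound therefore also applies when $m$ is chosen from the number of arms, as in [13].

| Paper | Algorithm | Regret bound |
|---|---|---|
| [13] | LinPHE; ensembles with $m=\Omega(K\log T)$ | $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ |
| [10] | Ensembles with $m=\Theta(d\log T)$ | $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ |
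| [10] | Ensembles with $m\le d/2$ | $\Omega(T)$ |
| [7] | Uninflated LinTS | Can be linear |
| **This work** | Every $\beta$, $\lambda\ge1$ and $m$; LinPHE; LinTS | $\tilde\Omega(d^{3/2}\sqrt T)$ |

**Remark 1 (Noise).** The noise is i.i.d. in all our instances except one. When $d/2<m\le T^3$ and $\beta$ is small, its variance drops to zero after a fixed round. The model of [13] permits this. We do not prove the i.i.d. version in that range.

## 5 Analysis

### 5.1 Two Failure Modes

The next two theorems hold under Assumption 2, and their instances satisfy Assumption 1. Here $C_3$ is a universal constant.

**Theorem 2 (Cost of large perturbations).** *Consider fresh selection, or uniform selection with $m\le T^3$. Some noiseless instance has*
$$\mathbb ER(T)\ge c\min\{T,\beta d\sqrt T\}.$$
*The bound is $cT$ if $\lambda\ge C_3\beta^2\ell$, or if selection is uniform and $m\le d/2$.*

**Theorem 3 (Failure of small perturbations).** *Let $\lambda<C_3\beta^2\ell$, and suppose that either*

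*(a) selection is fresh and $\beta\le c\sqrt d/\ell$, or*

*(b) selection is uniform, $d/2<m\le T^3$ and $\beta\le c\sqrt d/\ell^7$.*

*Then there is an instance in which every suboptimal arm has gap at least $d^{-C}$ and, with probability at least $1-1/T$, the optimal arm is played at most $d^C$ times. In case (a) the noise is i.i.d.*

Theorem 2 is proved in Appendix A. Theorem 3 occupies the rest of this section.

*Proof of Theorem 1.* Theorem 3 gives $\mathbb ER(T)\ge Td^{-C}\ge d^{3/2}\sqrt T$. For $m\le T^3$, Theorem 2 covers every tuning that Theorem 3(b) does not. In the same way, Theorems 2 and 3(a) give the bound $cd^{3/2}\sqrt T/\ell$ for fresh selection. For $m>T^3$, the indices $j_1,\dots,j_T$ are distinct with probability at least $1-1/T$. Conditionally on this event, the algorithm is LinPHE. ∎

### 5.2 The Hard Instance

Put $k=d-2$, $h=d^{-C_1}$, $n_0=h^{-1/2}$ and $r=2\sqrt{\lambda h}$, where $C_1$ is a large even integer. We write $o_h$ for any quantity of size at most $Ch^cd^C$, with $c,C$ independent of $C_1$. We take $C_1$ so large that every such quantity below is at most $d^{-10}$. The hypotheses of Theorem 3 give $\lambda\le d^2$, so $r=o_h$. They also give $\beta\ge c/\sqrt\ell$.

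Define
$$x(a,u,\phi)=\tfrac12(1-rd\phi)\,(1,\ ra,\ ru)\in\mathbb R\times\mathbb R\times\mathbb R^k,\qquad \theta^*=\frac{\beta}{d\sqrt\lambda}(1,1,0).$$
For a parameter $\gamma\in(0,1/2)$ chosen later, the arms are:

- the *default arm* $x^\circ=x(0,0,0)$;
- the *optimal arm* $x^*=x(1,0,0)$;
- the *probes* $x(\sqrt k,u,\phi(u))$, where $\phi(u)=\frac12\big((1-\gamma)k+\|u\|^2\big)$ and $u$ ranges over an $h$-net of the ball of radius $2\sqrt k$.

The mean reward of $x(a,u,\phi)$ is $\beta(1-rd\phi)(1+ra)/(2d\sqrt\lambda)$. Hence every arm other than $x^*$ has gap at least $\beta\sqrt h/d\ge d^{-C}$. The noise is $\eta_t=\beta\nu_t\chi_t$, where the $\chi_t$ are standard Gaussians and $\nu_t\le1$ is chosen later.

Let $\tau_t$ be $h$ times the number of plays of $x^*$ up to round $t$. **It suffices to prove $\tau_T\le3/2$.**

Write
$$\theta_t^j=\theta^*+\frac\beta{\sqrt\lambda}(ry_t^j,\ z_t^j,\ w_t^j),\qquad b_t^j=y_t^j+\sqrt k\,z_t^j .$$
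Thus $b_t^j$ is the error in the intercept shared by the probes.

The construction works as follows. The first coordinate is learned quickly, so $\phi$ acts as a known cost. A model with error $w$ then picks the probe $u\approx w$, until $\|w\|^2$ falls to $(1-\gamma)k$. The probes therefore lean toward the estimation error common to all models. This lean is small, but it accumulates while the perturbations average out. Least squares compensates by lowering $b$. When probing stops, the bias remains in the second coordinate and makes $x^*$ look worse than $x^\circ$.

Let $\zeta^j$ be the last $k$ coordinates of $W^j/(\beta\sqrt\lambda)$. Put $\xi_i^j=Z_i^j/\beta$ and $\omega_i^j=\xi_i^j+\nu_i\chi_i$. If round $i$ plays the probe $u_i$, set $h_i=h(1-rd\phi(u_i))^2=h(1-o_h)$. Otherwise set $h_i=0$ and $u_i=0$. Sums over $i$ run over $i\le t$ unless stated otherwise.

**Lemma 1 (Reduction).** *With high probability, the following hold for all $j$ and all $t$ with $\tau_t\le2$.*

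*(a) There are $\pi_t\in[h,3/k]$ and $n_t^j$ with $|n_t^j|\le C\sqrt{\pi_t\ell}$, both unchanged in probe rounds. The sequence $\pi_t$ is nondecreasing, and $\pi_t\le r^2+h\cdot\#\{\text{non-probe rounds}\}$. With*
$$s_t=\pi_t+\sum h_i,\qquad \bar u_t=\frac1{s_t}\sum h_iu_i,\qquad N_t^j=n_t^j+\sum\sqrt{h_i}\,\omega_i^j,$$
$$H_t=I+\sum h_iu_iu_i^\top-s_t\bar u_t\bar u_t^\top,\qquad Q_t^j=\zeta^j+\sum\sqrt{h_i}\,u_i\omega_i^j-\bar u_tN_t^j,$$
*we have*
$$w_t^j=H_t^{-1}Q_t^j,\qquad b_t^j=N_t^j/s_t-\bar u_t^\top w_t^j,\qquad |N_t^j|\le C\sqrt{s_t\ell}.\tag{1}$$

*(b) Let $t\ge n_0$ and $\|w_t^j\|\le2\sqrt k$, and put $\Delta_t^j=C\sqrt k(\sqrt\ell+\sqrt{\pi_t}|b_t^j|)$. The greedy arm of model $j$ is a probe if $\|w_t^j\|^2>(1-\gamma)k+\Delta_t^j$. It is not a probe if $\|w_t^j\|^2<(1-\gamma)k-\Delta_t^j$. A greedy probe has $u=w_t^j+o_h$.*

*(c) If at least $1/h$ non-probe rounds have occurred and $b_t^j\le-\ell$, the greedy arm of model $j$ is not $x^*$.*

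The proof is in Appendix B. We also use the following identity, valid for every $v\in\mathbb R^k$:
$$H_t-I=\pi_tvv^\top+\sum h_i(u_i-v)(u_i-v)^\top-s_t(\bar u_t-v)(\bar u_t-v)^\top.\tag{2}$$
Taking $v=\bar u_t$ shows that $H_t\succeq I$.

### 5.3 Proof of Theorem 3(a)

Choose a small constant $\kappa$, then a smaller constant $c_1$, then a large constant $C_2$. The constants $C$ in this subsection do not depend on these three. Set
$$\Lambda=C_2\ell,\qquad\gamma=c_1/\Lambda,\qquad \nu_t^2\equiv\nu^2=\Lambda/(\gamma k).$$
Then $\beta\nu\le1$ when $\beta\le c\sqrt d/\ell$.

Let $t_1$ be the first time that one of the following fails:
$$s_t\le2\gamma,\qquad \Big\|\sum h_iu_iu_i^\top\Big\|\le\kappa,\qquad\tau_t\le3/2.$$
We consider $t\le t_1$ and show that none of them fails. For such $t$, we have $\|H_t-I\|\le2\kappa$ and $s_t\|\bar u_t\|^2\le2\kappa$.

Put $M_t=\nu\sum\sqrt{h_i}u_i\chi_i$. Lemma 5(b) with $\mu=k^{-1/2}$ gives, for $t'\le t$,
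$$\|M_t-M_{t'}\|^2=\nu^2\sum_{t'<i\le t}h_i\|u_i\|^2+o(1)\le C\Lambda.\tag{3}$$

**The draws.** For $j$ in group $t+1$, write $w_t^j=H_t^{-1}M_t+p^j$. Given the past, $p^j$ is Gaussian with covariance $H_t^{-1}\preceq I$, because $H_t$ is a Schur complement of $V_t/\lambda$. By (1), its mean has norm at most $C\|\bar u_t\|\sqrt{s_t\ell}\le C\sqrt\ell$. Gaussian concentration gives, for all draws,
$$\|w_t^j\|^2=\operatorname{tr}H_t^{-1}+\mathcal O(\sqrt{k\ell}),\qquad|\bar u_t^\top p^j|\le C\sqrt\ell\,\|\bar u_t\|.\tag{4}$$
Let $p_i=p^{j_i}$. Lemma 6(c), applied to the draws selected in probe rounds, gives for any selection rule
$$\Big\|\sum h_ip_ip_i^\top\Big\|\le C\ell s_t+o_h.\tag{5}$$

**Duration of probing.** By (1), (3) and (4), $|b_t^j|\le C\sqrt{\Lambda/s_t}$. Hence $\Delta_t^j\le C\sqrt{k\Lambda}=o(\gamma k)$. Probes after round $n_0$ have $\|u_i\|^2=(1+\mathcal O(\kappa))k$, so
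$$\operatorname{tr}H_t^{-1}=k-(1+\mathcal O(\kappa))ks_t+\mathcal O(1).$$
By (4) and Lemma 1(b), after round $n_0$ every draw probes while $s_t\le0.9\gamma$, and no draw probes once $s_t\ge1.1\gamma$. The first condition therefore never fails.

For these probes, $u_i=H_{i-1}^{-1}M_{i-1}+p_i+o_h$. By (3) and (5),
$$\Big\|\sum h_iu_iu_i^\top\Big\|\le C\gamma\Lambda=Cc_1<\kappa,$$
so the second condition never fails either.

**The bias.** Suppose $s_t\ge0.9\gamma$. By (5) and Cauchy–Schwarz,
$$\bar u_t=\frac1{s_t}\sum h_iM_{i-1}+\mathcal O(\kappa\sqrt\Lambda+\sqrt\ell).$$
Polarizing (3) gives $M_{i-1}^\top M_t=\nu^2ks_{i-1}+\mathcal O(\kappa\Lambda)$. Together with (4), this shows that every draw satisfies
$$\bar u_t^\top w_t^j=\tfrac12\nu^2ks_t+\mathcal O(\kappa\Lambda+\sqrt{\ell\Lambda})\ge0.4\Lambda.$$
Also $|N_t^j|/s_t\le C\sqrt{\ell/\gamma}=C\Lambda/\sqrt{c_1C_2}\le0.1\Lambda$. Thus $b_t^j\le-0.3\Lambda\le-\ell$.

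By Lemma 1(c), $x^*$ is never played once $1/h$ non-probe rounds have occurred. Hence $\tau_t\le1$, and the third condition never fails. ∎

### 5.4 Proof of Theorem 3(b)

Under uniform selection the models are no longer conditionally Gaussian. A single model that favors $x^*$ would play it once every $m$ rounds and eventually repair the bias. We must therefore control all models. Set
$$\gamma=\ell^{-3},\qquad\kappa=\ell^{-5/2},\qquad\Lambda=\ell^5.$$
Let $n_1$ be the multiple of $n_0$ nearest to $\ell^{-9}/h$. Take $\nu_t^2=\ell^{14}/k$ for $t\le n_1$ and $\nu_t=0$ afterwards. Then $\beta\nu_t\le1$.

We first record a deterministic inequality that limits the amount of probing.

**Lemma 2 (Budget).** *Let $0.99I\preceq P\preceq I$, $L\ge3$, $\|f_i\|^2\le1/k$ and $F_t=\sum f_if_i^\top$. If*
$$2k\,f_i^\top PF_{i-1}f_i\le\|f_i\|^2(1.01\operatorname{tr}F_{i-1}+L)\quad\text{for all }i\le t,$$
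*then $\operatorname{tr}F_t\le3L$.*

*Proof.* Let $x=\operatorname{tr}F_t$. Then
$$\frac{0.99x^2}k\le\operatorname{tr}(PF_t^2)=\sum\big(2f_i^\top PF_{i-1}f_i+\|f_i\|^2f_i^\top Pf_i\big)\le\frac{0.505x^2+Lx+x}k .$$
Rearranging gives $x\le(L+1)/0.485\le3L$. ∎

For a large constant $C_4$, let $t_*$ be the first $t\ge n_0$ at which
$$\min_j\|w_t^j\|^2\le(1-\gamma)k+C_4\sqrt{k\ell},\quad\text{or}\quad s_t>4\gamma,\quad\text{or}\quad\|H_t-I\|>\kappa.$$
A subscript $*$ denotes a value at time $t_*$. Set $f_i=0$ for $i\le n_0$, and
$$f_i=\sqrt{h_is_{i-1}/s_i}\,(u_i-\bar u_{i-1})\quad(n_0<i\le t_*),\qquad f_i=\sqrt{h_i}\,(u_i-\bar u_*)\quad(i>t_*).$$
In this subsection and its appendices,
$$F_t=\sum f_if_i^\top,\qquad G_t^j=\zeta^j+\sum f_i\xi_i^j,\qquad M_t=\sum\nu_if_i\chi_i.$$

**Lemma 3 (While all models probe).** *With high probability, every round in $(n_0,t_*]$ is a probe, and $t_*$ is triggered by the first condition. Moreover, $t_*>n_1$ and $c\gamma\le s_*\le4\gamma$. For $n_0\le t\le t_*$ and all $j$,*
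$$\|H_t-I\|\le\kappa,\qquad\|w_t^j\|^2=(1+o(1))k,\qquad\|M_t\|^2\le C\Lambda,$$
$$w_t^j=M_t+H_t^{-1}G_t^j+\mathcal O(1),\qquad\frac1m\sum_j(w_t^j-M_t)(w_t^j-M_t)^\top\preceq CI.$$
*Finally, $\|M_*\|^2=(1+o(1))\Lambda$ and $\|\bar u_*-M_*\|\le C$.*

**Lemma 4 (No exceptional model).** *With high probability, every $j$ satisfies*
$$\|w_*^j\|^2\le(1-\gamma)k+C\sqrt{k\ell},\qquad\bar u_*^\top w_*^j=(1+o(1))\Lambda.$$

These lemmas are proved in Appendices C and D. It remains to show that the probes after $t_*$ cannot undo the bias. Put
$$P=H_*^{-1},\qquad B_t=F_t-F_*,\qquad D_t^j=G_t^j-G_*^j,\qquad\sigma_t=\sum_{t_*<i\le t}h_i.$$
We work up to the first time that one of the following fails:
$$\sigma_t\le\ell/\sqrt k,\qquad\|B_t\|\le\ell^2/\sqrt k,\qquad\tau_t\le3/2.$$

**The bias persists.** Cauchy–Schwarz gives $s_t\|\bar u_t-\bar u_*\|\le\sqrt{\sigma_t\|B_t\|}+3\|\bar u_*\|/k$. Hence $\|\bar u_t-\bar u_*\|\le C\ell^{9/2}/\sqrt k$. By (2) with $v=\bar u_*$, we have $H_t=H_*+B_t+\mathcal O(\ell^C/k)$. The noise is now zero, so
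$$Q_t^j-Q_*^j=D_t^j-\bar u_*(n_t^j-n_*^j)-(\bar u_t-\bar u_*)N_t^j=D_t^j+o(1).$$
Lemma 5(b) with $\mu=1$ gives $\|D_t^j\|^2=\operatorname{tr}B_t+\mathcal O(\ell^3)=o(k)$. Therefore
$$w_t^j+PB_tw_t^j=w_*^j+PD_t^j+o(1),\tag{6}$$
and in particular $\|w_t^j-w_*^j\|=o(\sqrt k)$.

The vectors $v=\bar u_*$ and $v=w_*^j$ are known at time $t_*$. For both, Lemma 5(c) gives $|v^\top PD_t^j|=o(\|v\|)$. Using (6) and Lemma 4,
$$\bar u_t^\top w_t^j=\bar u_*^\top w_*^j+\mathcal O(\ell^{9/2})=(1+o(1))\Lambda.$$
Since $|N_t^j|/s_t\le C\ell^2$, every model has $b_t^j=-(1+o(1))\Lambda$. Lemma 1 now gives $\tau_t\le1$ and $\Delta_t^j\le C\sqrt{k\ell}$.

**Little probing remains.** Taking squared norms in (6) gives
$$\|w_t^j\|^2+2w_t^{j\top}PB_tw_t^j\le\|w_*^j\|^2+\operatorname{tr}B_t+o(\sqrt k).$$
A model that probes has $\|w_t^j\|^2\ge(1-\gamma)k-C\sqrt{k\ell}$. Put $v_i=u_i-\bar u_*$, so that $\|v_i\|^2=(1+o(1))k$ in probe rounds. By Lemma 4, every probe after $t_*$ satisfies
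$$2v_i^\top PB_{i-1}v_i\le\operatorname{tr}B_{i-1}+C\sqrt{k\ell}.\tag{7}$$
Lemma 2 yields $\operatorname{tr}B_t\le C\sqrt{k\ell}$. Hence $\sigma_t\le C\sqrt{\ell/k}$, and the first condition never fails.

**The remaining probes are spread out.** Let $\sigma^j$ be the part of $\sigma_t$ contributed by model $j$. All vectors $v_i$ of this model lie within $o(\sqrt k)$ of $w_*^j$. At its latest probe, therefore,
$$v_i^\top PB_{i-1}v_i\ge(\sigma^j-h)k^2/2-2\kappa k\|B_{i-1}\|.$$
Comparing with (7) gives $\sigma^j\le C\sqrt\ell\,k^{-3/2}$.

Let $\mathbf F$ have columns $f_i$ for $t_*<i\le t$, and let $\mathbf T$ be the strictly upper triangular part of $\mathbf F^\top\mathbf F$. By dyadic splitting, $\mathbf T$ is a sum of $\mathcal O(\ell)$ matrices, each made of submatrices of $\mathbf F^\top\mathbf F$ on disjoint rows and columns. Thus $\|\mathbf T\|\le C\ell\|B_t\|=o(1)$.

By (6) and Lemma 3, column $i$ of $\mathbf F+P\mathbf F\mathbf T$ equals
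$$f_i+PB_{i-1}f_i=\sqrt{h_i}\,\big(PG_{i-1}^{j_i}+\mathcal O(1)\big).$$
It follows that
$$\|B_t\|=\|\mathbf F\|^2\le C\sigma_t+C\sup_{\|v\|=1}\sum_j\sigma^j\max_{i\le t}(v^\top G_i^j)^2 .$$
Apply Lemma 6(b) to each level set $\{j:\sigma^j>x\}$ and integrate over $x$. This gives
$$\|B_t\|\le C\big(k\max_j\sigma^j+\ell\sigma_t\big)\le C\ell^{3/2}/\sqrt k.$$
None of the three conditions fails, so $\tau_T\le1$. ∎

## 6 Ensemble Sampling and Perturbed-History Exploration

Lee and Oh [13] used the fact that LinPHE is an ensemble whose models are each selected once to transfer their upper bound. The same observation transfers our lower bound. The proof of Theorem 1 established the following.

**Corollary 1 (Lower bound for LinPHE and LinTS).** *Under Assumption 2, for every $\lambda\ge1$ and $\beta>0$, there is an instance satisfying Assumption 1, with i.i.d. noise, on which every fresh selection rule has*
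$$\mathbb ER(T)\ge c\,\frac{d^{3/2}\sqrt T}{\log T}.$$
*In particular, this holds for Gaussian LinPHE and LinTS.*

**Discussion of Corollary 1.** The bound is within a factor $\log^{5/2}T$ of the upper bound in [13]. It covers taking the most optimistic of $T$ draws, and even taking the draw whose greedy arm is truly best. For LinTS, the known $\tilde{\mathcal O}(d\sqrt{T\log K})$ bound [4] shows that a lower bound of this order requires $\log K=\tilde\Omega(d)$. Our arm sets meet this requirement up to logarithms.

## 7 Conclusion

The rate $d^{3/2}\sqrt T$ is tight up to logarithms for Gaussian linear ensemble sampling, LinPHE and LinTS, already on fixed, finite arm sets. No choice of scale, regularization $\lambda\ge1$ or ensemble size improves it.

Our proof uses one constant scale for the initial and reward perturbations, as in Theorem 1 of [13]. It does not cover non-Gaussian perturbations or data-dependent selection among persistent models. The exact logarithmic factors and the i.i.d. case in Remark 1 also remain open.

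# Appendix

## A Proof of Theorem 2

All instances here are noiseless. Let $\mathcal S$ be a $1/2$-net of the unit sphere of $e_1^\perp$, so that $\max_{u\in\mathcal S}u^\top w\ge\|w\|/2$ for $w\in e_1^\perp$.

In Cases 1 and 4, the component of $\theta_t^j$ in $e_1^\perp$ is $\beta w^j/\sqrt\lambda$, where
$$w^j=(I+F)^{-1}G^j,\qquad F=\sum f_if_i^\top,\qquad G^j=\zeta^j+\sum f_i\xi_i^j.$$
Here $f_i$ is the projection of $X_i/\sqrt\lambda$ onto $e_1^\perp$, and $\zeta^j,\xi_i^j$ are standard Gaussian.

**Case 1: $\lambda\ge T/4$.** Take $\mathcal X=\{e_1\}\cup\mathcal S$ and $\theta^*=e_1$. Then $\operatorname{tr}F\le4$. By Lemma 5(c), every model has $\|G^j\|\ge\sqrt d/2$, and so $\|w^j\|\ge\sqrt d/10$. Until $e_1$ is played, its value under any model is at most $C\beta\sqrt{\ell/\lambda}$. Hence it is never played.

**Case 2: $C_3\beta^2\ell\le\lambda<T/4$.** In the first two coordinates, take $x_1=(1,0)$, $x_2=(1-\epsilon,2\epsilon)$ and $\theta^*=(1/2,1/2)$, where $\epsilon$ is a small constant. The arm $x_1$ has gap $\epsilon/2$.

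Suppose $t\ge\lambda$ and $x_2$ has been played at most $2\lambda$ times. Then $V_t=\operatorname{diag}(\lambda+t,\lambda)+\mathcal O(\epsilon\lambda)$, and
$$\hat\theta_t=\theta^*-\lambda V_t^{-1}\theta^*=\Big(\frac t{2(\lambda+t)},0\Big)+\mathcal O(\epsilon).$$
By Lemma 5(a), every model is within $C\beta\sqrt{\ell/\lambda}\le C/\sqrt{C_3}$ of $\hat\theta_t$ in these coordinates. For large $C_3$, every model prefers $x_1$. By induction, $x_2$ is never played after round $\lceil\lambda\rceil\le T/2$.

**Case 3: uniform selection with $m\le d/2$.** We follow [10]. Take the unit sphere as the arm set and $\theta^*=e_1$. By induction, all models and actions stay in the span of $W^1,\dots,W^m$. The projection of $e_1$ onto this span has expected norm at most $1/\sqrt2$. Thus $\mathbb ER(T)\ge(1-1/\sqrt2)T$.

Almost surely all models are nonzero, so their greedy arms are unique. On finite nets of the sphere with mesh tending to zero, each action therefore converges almost surely, by induction on $t$. By dominated convergence, some finite net has $\mathbb ER(T)\ge T/4$.

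**Case 4: all remaining tunings.** For a small constant $c_0$, put
$$\rho^2=\min\{1,c_0\lambda d/T\},\qquad a=\rho\beta\sqrt{d/\lambda}/20.$$
Take $\mathcal X=\{e_1\}\cup\rho\mathcal S$ and $\theta^*=\min\{1,a\}e_1$. Then $\operatorname{tr}F\le c_0d$.

Call a round *good* if the selected model has $\|w^j\|\ge\sqrt d/4$. We claim that each round is good with probability at least $1/2$. Under fresh selection, $w^j\sim\mathcal N(0,(I+F)^{-1})$ given the past, so all draws have this property with high probability.

Under uniform selection, put $g^j=(I+F)^{-1/2}G^j$. Apply Lemma 5(a) and Gaussian concentration to $\sum_j\alpha_jG^j$, for $\alpha$ in a $1/4$-net of the unit sphere of $\mathbb R^m$. With high probability, $\|\sum_jg^jg^{j\top}\|\le C(d+m)\le Cm$. Hence
$$\frac1m\sum_j\|G^j-w^j\|^2\le\frac1m\sum_jg^{j\top}Fg^j\le Cc_0d.$$
Also $\mathbb E\|G^j-\zeta^j\|^2\le c_0d$, and $\|\zeta^j\|\ge\sqrt d/2$ with high probability. Markov's inequality proves the claim.

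In a good round, some arm of $\rho\mathcal S$ has value at least $2.5a$. After $n$ plays, $e_1$ has value at most $a+C\beta\sqrt{\ell/n}$. So $e_1$ is played in at most $1+C\ell\lambda/(\rho^2d)\le T/4$ good rounds, and $\mathbb ER(T)\ge cT\min\{1,a\}$. Finally, $\lambda<C_3\beta^2\ell$ gives $a\ge\min\{1,c\beta d/\sqrt T\}$. ∎

## B Proof of Lemma 1

We drop the indices $j$ and $t$. After dividing the perturbed ridge loss by $\beta^2$, the vector $(y,z,w)$ minimizes
$$\Big\|(ry,z,w)+\tfrac1d(1,1,0)-\frac W{\beta\sqrt\lambda}\Big\|^2+\sum\Big(\sqrt h(1-rd\phi_i)(y+a_iz+u_i^\top w)-\omega_i\Big)^2,$$
where $X_i=x(a_i,u_i,\phi_i)$.

**(a)** Let $\tau^\circ$ be $h$ times the number of plays of $x^\circ$. Up to a constant, the prior on $(y,z)$ and the non-probe rounds contribute $q(y-y^\circ,z-z^\circ)$, where
$$q(y,z)=r^2y^2+z^2+\tau^\circ y^2+\tau(y+z)^2 .$$
Here $(y^\circ,z^\circ)$ is the estimate from these terms alone. Lemma 5(a) in dimension two gives $q(y^\circ,z^\circ)\le C\ell$.

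Define $\pi=\min\{q(y,z):y+\sqrt kz=1\}$. Testing $(1,0)$ and $(0,1/\sqrt k)$ gives the two upper bounds on $\pi$. Keeping only the first two terms of $q$ gives $\pi\ge r^2/(1+kr^2)\ge h$.

For fixed $b$, minimizing over $(y,z)$ leaves $\pi(b-b^\circ)^2$, where $b^\circ=y^\circ+\sqrt kz^\circ$ and $\pi(b^\circ)^2\le C\ell$. Put $n=\pi b^\circ$. The normal equations in $(b,w)$ give the two identities in (1), and Lemma 5(c) bounds $N$. The triangle inequality also gives
$$|z|\le q(y,z)^{1/2}\le C\sqrt\ell+\sqrt\pi\,|b|.\tag{8}$$

**(b)** Lemma 5(a) in dimension $d$ gives
$$z^2+\|w\|^2+h\sum(y+a_iz+u_i^\top w)^2\le Cd\ell.$$
For $t\ge n_0$, this implies $|y|\le d^Ch^{-1/4}$. Up to an increasing affine map common to all arms, the value of $x(a,u,\phi)$ is
$$a(z+1/d)+u^\top w-\phi-rd\phi\big(y+a(z+1/d)+u^\top w\big).$$
The last term is $o_h$. So $x^\circ$ has value $0$, $x^*$ has value $z+1/d$, and the probe $u$ has value
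$$\sqrt k(z+1/d)+\tfrac12\big(\|w\|^2-(1-\gamma)k-\|u-w\|^2\big)+o_h.$$
Part (b) follows from (8).

**(c)** If $\tau^\circ+\tau\ge1$, then $y^2\le4q(y,z)$. For $b\le-\ell$, (8) gives $|y|\le|b|/2$. Therefore $z\le-\ell/(2\sqrt k)<-1/d$, and the model prefers $x^\circ$ to $x^*$. ∎

## C Proof of Lemma 3

We argue by induction over $n_0\le t\le t_*$. At time $n_0$, we have $H=I+o_h$, $Q^j=\zeta^j+o_h$ and $\pi=o_h$.

**Representation.** In a probe round, direct substitution gives $H_i-H_{i-1}=f_if_i^\top$ and
$$Q_i^j-Q_{i-1}^j=\sqrt{\frac{s_{i-1}}{s_i}}\,f_i\omega_i^j-\sqrt{\frac{h_i}{s_is_{i-1}}}\,N_{i-1}^jf_i .$$
We have $\sum h_i/s_i\le\log(s_t/h)\le C\ell$. By (1), the second terms therefore sum to a vector of norm at most $C\sqrt\kappa\,\ell=o(1)$. By Lemma 5(c), replacing $\sqrt{s_{i-1}/s_i}$ by $1$ changes the sum of the first terms by $o_h$. Thus
$$H_t=I+F_t+o_h,\qquad Q_t^j=M_t+G_t^j+o(1).$$

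Apply Lemma 5(b) to $M_t$ with $\mu=k^{-1/2}$. Apply it to $G_t^j$ with $\mu=\sqrt{k/\ell}$, treating $\zeta^j$ as $k$ initial increments. This gives
$$\|M_t\|^2=\sum\nu_i^2\|f_i\|^2+o(1)\le C\Lambda,\qquad\|Q_t^j\|^2=k+\operatorname{tr}F_t+\mathcal O(\sqrt{k\Lambda}).\tag{9}$$
Hence $\|w_t^j\|^2=(1+o(1))k$. Since $\kappa\sqrt\Lambda=1$, we also have $w_t^j=M_t+H_t^{-1}G_t^j+\mathcal O(1)$. Lemma 6(a) gives the stated second-moment bound.

Since $\pi_t=o_h$, (1) gives $\Delta_t^j\le C\sqrt{k\ell}$. If $t<t_*$, Lemma 1(b) shows that the next round is a probe. This completes the induction.

**The design.** Put $p_i=w_{i-1}^{j_i}-M_{i-1}$. The index $j_i$ is uniform and independent of the past. Entrywise Azuma–Hoeffding therefore gives $\|\sum_{i>n_0}h_ip_ip_i^\top\|\le Cs_t+o_h$.

The martingale $M_i$ is constant after $n_1$. Using (2) with $v=M_t$, and Cauchy–Schwarz, we obtain
$$\|H_t-I\|\le C(s_t+\ell^{-4}),\qquad\|\bar u_t-M_t\|\le C+C\sqrt\Lambda\min\{1,\ell^{-9}/s_t\}+o_h/s_t.\tag{10}$$
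In particular, the third stopping condition never occurs. Also, outside an initial period in which $s_i=o_h$, we have $\|\bar u_i\|\le C\sqrt\Lambda$ and $\|f_i\|^2=(1+o(1))hk$.

**Duration.** Before $t_*$, we have $\|w_t^j\|^2\ge(1-\gamma)k$. Combining $\|Hw\|^2\ge\|w\|^2+2w^\top(H-I)w$ with (9) gives
$$2w_t^{j\top}F_tw_t^j\le\operatorname{tr}F_t+(1+o(1))\gamma k.$$
After the initial period, subtracting $\bar u_t$ from $w_t^j$ changes the left side by $o(\gamma k)$. During that period, $F_t=o_h$. So Lemma 2 applies with $P=I$ and $L=1.1\gamma k$, and gives $s_t\le3.4\gamma$. Thus $t_*$ is triggered by the first condition.

By (9) and (10), every model has
$$\|w_*^j\|^2\ge k\big(1-C(s_*+\ell^{-4})\big)-C\sqrt{k\Lambda}.$$
The first condition therefore forces $s_*\ge c\gamma$, so $t_*>n_1$. The last two claims now follow from (9) and (10). ∎

## D Proof of Lemma 4

We couple the algorithm to a shadow process. Moment matching and mean-preserving rotations are familiar from ensemble Kalman filtering [15, 18]. Here they are used only in the analysis.

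**The shadow process.** Given vectors $u_i'$, define $H_t'$, $\bar u_t'$ and $w_t'^j$ by the formulas of Lemma 1(a), with $h_i=h$ and $\pi_t=n_t^j=0$. Use the same $\zeta^j$ and $\omega_i^j$ as the algorithm, and set $w_0'^j=\zeta^j$.

Divide time into blocks of $n_0$ rounds. At the start $t$ of a block, reveal its indices $j_i$. Choose its vectors $u_i'$ so that their empirical mean and covariance equal those of $(w_t'^j)_{j\le m}$. Subject to this, minimize $\sum_{i\in\text{block}}\|u_i'-w_t^{j_i}\|^2$. Lemma 7 shows that this is possible.

**Invariance.** Let $K=\frac1m\sum_j(1,w_t'^j)(1,w_t'^j)^\top$. The block adds $\sqrt hK$ to the design matrix $h\sum(1,u_i')(1,u_i')^\top$. Consider also the score matrix whose $j$th column is
$$(0,\zeta^j)+\sqrt h\sum(1,u_i')\omega_i^j .$$
Given the past and the indices, the block adds to it a centered Gaussian matrix with covariance $\sqrt hK\otimes(I_m+\nu^2\mathbf 1\mathbf 1^\top)$, where $\nu$ is the block's noise level.

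This transition law commutes with right multiplication by any orthogonal $O$ satisfying $O\mathbf 1=\mathbf 1$. The initial law is invariant under such $O$. Hence, at each block end, $(\bar u',\mathbf W')$ and $(\bar u',\mathbf W'O)$ have the same law, where $\mathbf W'$ has columns $w'^j$.

Let $\bar w'$ be the mean column, and put $\tilde{\mathbf W}'=\mathbf W'-\bar w'\mathbf 1^\top$. For Haar-distributed $O$, each column of $\mathbf W'O$ has the law of $\bar w'+\tilde{\mathbf W}'v$, where $v$ is uniform on the sphere of radius $\sqrt{1-1/m}$ in $\mathbf 1^\perp$. Put $\delta'=C\|\tilde{\mathbf W}'\|\sqrt{\ell/m}$. By concentration on the sphere, with high probability at every block end and for all $j,l$,
$$\big|\|w'^j\|-\|w'^l\|\big|\le\delta',\qquad|\bar u'^\top(w'^j-\bar w')|\le\delta'\|\bar u'\|.\tag{11}$$

**Negligible changes.** Let $t\le t_*$. In the algorithm's formulas, replace $h_i$ by $h$ and replace $\pi_t,n_t^j$ by zero. By Lemma 5(c), each of
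$$s_t,\qquad s_t\bar u_t,\qquad\sum h_iu_iu_i^\top,\qquad N_t^j,\qquad\sum\sqrt{h_i}u_i\omega_i^j$$
changes by $o_h$.

Then $s_t\bar u_t\bar u_t^\top$ and $\bar u_tN_t^j$ also change by $o_h$. If $s_t$ exceeds a small positive power of $h$, this follows by division. Otherwise both quantities are themselves $o_h$, because $\|\bar u_t\|\le2\sqrt k$ and $|N_t^j|\le C\sqrt{s_t\ell}$. Hence $H_t$, $Q_t^j$ and $w_t^j$ change by $o_h$. The same argument shows that $w_t^j$ moves by $o_h$ within a block.

**Stability.** Put $\rho_t^2=h\sum\|u_i-u_i'\|^2$. We have
$$w^j-w'^j=H'^{-1}\big[(Q^j-Q'^j)-(H-H')w^j\big].$$
Lemma 5(c) and Cauchy–Schwarz give $\|Q^j-Q'^j\|\le C\sqrt\ell\rho_t+o_h$.

Up to $o_h$, the matrices $H-I$ and $H'-I$ are Gram matrices of the centered actions scaled by $\sqrt h$. Their factors differ by at most $\rho_t$ in Frobenius norm. So $\|H-H'\|_F\le C\sqrt\kappa\rho_t+o_h$ as long as $\rho_t^2\le\kappa$. By Lemma 3, $\|\frac1m\sum_jw^jw^{j\top}\|\le C\Lambda$. Consequently,
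$$\frac1m\sum_j\|w_t^j-w_t'^j\|^2\le C(\ell+\kappa\Lambda)\rho_t^2+o_h,\qquad\max_j\|w_t^j-w_t'^j\|\le C\sqrt k\rho_t+o_h.\tag{12}$$

By Hoeffding's inequality, the $n_0$ sampled vectors $w_t^{j_i}$ have mean and covariance within $o_h$ of those of the whole ensemble. Lemma 7 and (12) then give
$$\rho_{t+n_0}^2\le\rho_t^2+\sqrt h\big(C(\ell+\kappa\Lambda)\rho_t^2+o_h\big).$$
The first block contributes $o_h$. There are at most $5\gamma/\sqrt h$ blocks, and $\gamma(\ell+\kappa\Lambda)=o(1)$. By induction, $\rho_t=o_h$ at every block end up to $t_*$.

**Conclusion.** Apply (11) at the last block end not exceeding $t_*$. There the shadow models and $\bar u'$ are within $o_h$ of $w_*^j$ and $\bar u_*$. Lemma 3 gives $\delta'\le C\sqrt\ell$.

The first inequality in (11) and the definition of $t_*$ prove the norm bound. By Lemma 3, both $\bar w'$ and $\bar u'$ equal $M_*+\mathcal O(1)$. The second inequality in (11) therefore gives
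$$\bar u_*^\top w_*^j=\|M_*\|^2+\mathcal O(\sqrt{\Lambda\ell})=(1+o(1))\Lambda.\qquad∎$$

## E Auxiliary Lemmas

**Lemma 5.** *Let $f_i$ be predictable vectors and let $g_i$ be conditionally standard Gaussian. Put $M_t=\sum f_ig_i$ and $F_t=\sum f_if_i^\top$. Fix $\mu>0$ and $\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$, for all $t$,*
$$M_t^\top(\mu I+F_t)^{-1}M_t\le\log\det(I+F_t/\mu)+2\log(1/\delta).$$

*(b) With probability at least $1-2\delta$, whenever $\|F_t\|<\mu$,*
$$\big|\|M_t\|^2-\operatorname{tr}F_t\big|\le\|F_t\|\operatorname{tr}F_t/\mu+4\mu\log(1/\delta).$$

*(c) With high probability, $\|M_t\|^2\le C\ell(\operatorname{tr}F_t+1/T)$ whenever $\operatorname{tr}F_t\le T^2$.*

*Proof.* Part (a) is Theorem 1 of [1]. It implies
$$\|M_t\|^2\le(\mu+\|F_t\|)\big(\operatorname{tr}F_t/\mu+2\log(1/\delta)\big).$$
This gives the upper bound in (b). Taking $\mu$ on a dyadic grid gives (c).

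For the lower bound in (b), evaluate the density of $\mathcal N(0,\mu I-F_t)$ at $M_t$, and set it to zero once $\|F_t\|\ge\mu$. By Gaussian convolution, this is a nonnegative supermartingale. Ville's inequality gives
$$M_t^\top(\mu I-F_t)^{-1}M_t\ge-\log\det(I-F_t/\mu)-2\log(1/\delta).$$
Hence $\|M_t\|^2\ge(\mu-\|F_t\|)\big(\operatorname{tr}F_t/\mu-2\log(1/\delta)\big)$. ∎

**Lemma 6.** *Let $G_t^j=\zeta^j+\sum f_i\xi_i^j\in\mathbb R^k$ for $j\le m\le T^3$, with $f_i$ predictable and $\|\sum_{i\le T}f_if_i^\top\|\le1$. Let $(p^j)$ be a sequence of at most $T^2$ vectors in $\mathbb R^k$, each conditionally Gaussian with covariance at most $I$ and mean of norm at most $C\sqrt\ell$. With high probability, for every unit vector $v$ and every index set $J$:*

*(a) $\sum_{j\le m}(v^\top G_t^j)^2\le C(k+m)$ for all $t\le T$;*

*(b) $\sum_{j\in J}\max_{t\le T}(v^\top G_t^j)^2\le C(k+|J|\ell)$;*

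*(c) $\sum_{j\in J}(v^\top p^j)^2\le C(k+|J|\ell)$.*

*Proof.* Fix $J$, times $(t_j)_{j\in J}$, and unit vectors $v\in\mathbb R^k$ and $\alpha\in\mathbb R^J$. The variable $\sum_j\alpha_jv^\top G_{t_j}^j$ has conditionally Gaussian increments with total variance at most $2$, so it is subGaussian.

Take a union bound over $1/4$-nets for $v$ and $\alpha$, which contain at most $9^{k+|J|}$ pairs. For (b), also take a union bound over the at most $(m(T+1))^{|J|}$ choices of models and times. For (a), there are only $T+1$ choices. For (c), apply the same argument to the centered vectors. The means contribute at most $C|J|\ell$. ∎

**Lemma 7 (Bures distance [5, 16]).** *For point clouds in $\mathbb R^k$ with means $\mu,\mu'$ and covariances $\Gamma,\Gamma'$, put*
$$\mathcal D^2=\|\mu-\mu'\|^2+\min_{O\text{ orthogonal}}\|\Gamma^{1/2}-\Gamma'^{1/2}O\|_F^2 .$$
*Then $\mathcal D$ satisfies the triangle inequality, and $\mathcal D^2\le\|\mu-\mu'\|^2+\operatorname{tr}|\Gamma-\Gamma'|$. For clouds of equal size, $\mathcal D^2$ is at most their mean squared distance. Given a cloud of $n>k$ points, there is a cloud of $n$ points with any prescribed $(\mu',\Gamma')$ at mean squared distance exactly $\mathcal D^2$.*

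The triangle inequality is in [5], and the trace bound is the Powers–Størmer inequality [16]. The last two statements are the Procrustes characterization in [5], applied to the centered data matrices, whose rows lie in $\mathbf 1^\perp$.
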